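# Which Nodes Can FedGAT Hide? An Exact Criterion for Overlapping Neighbourhoods

Claude

*Autonomous unpublished manuscript*

## Abstract

FedGAT trains a Graph Attention Network across clients by replacing the attention score with a polynomial of degree $p$. Its privacy argument rests on a client seeing only sums over neighbourhoods. However, a client holds such sums for many overlapping neighbourhoods and can combine them. We ask which individual feature vectors the sums determine. Let $d\ge2$ be the feature dimension, $D=\binom{d+p+1}{d}-1$, and $A$ the cross-client adjacency matrix. For $D\ge d^8$, every graph and almost all features, we prove that a node keeps a continuum of possible feature vectors exactly when it belongs to every set $S$ minimising $D\operatorname{rank}(A_S)-d|S|$. Nodes in no minimiser are determined uniquely, up to an explicit relabelling. The criterion can be checked in polynomial time. It covers FedGAT's choice $p=16$ when $d\ge42$, and every $d\ge 2$ when $p\ge32$. For random cross-client edges, it shows that adding at most two foreign nodes turns complete exposure into no exposure.

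## 1 Introduction

A Graph Attention Network (GAT) (Veličković et al. 2018) updates each node with a weighted average of its neighbours' features. When the graph is divided among clients, some of these features belong to other parties. FedGAT (Ambekar et al. 2024) approximates the attention score by a polynomial, so that one message sent before training lets a client evaluate the first layer for all parameter values.

The privacy analysis of FedGAT considers one node at a time, and regards two cross-client neighbours as enough to conceal each other. The matrices that FedGAT transmits do not achieve this, because the features are their joint eigenvalues (Section 3). That defect belongs to one encoding, and can be removed by sending only the polynomial sums that the update needs. No encoding can withhold these sums. We therefore ask: *on a given partitioned graph, which nodes are exposed by every implementation of the FedGAT update?*

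Node degrees do not answer this question. If two large neighbourhoods differ in a few nodes, subtracting their sums isolates those nodes. In general the client has a coupled system of polynomial equations whose structure depends on the whole graph. We show that counting equations and unknowns on every subset of nodes gives the exact answer. Our **contributions** are as follows.

- We compute the **rank of the aggregation map** for every cross-client adjacency matrix, with no loss from rounding.
- We derive a **node-by-node criterion** for exposure, including the number of degrees of freedom left in each feature vector.
- We prove **global uniqueness** for all nodes outside the minimising sets.
- We locate the **threshold for random cross-client edges** to the exact number of nodes.

Section 2 reviews related work, and Section 3 identifies what a client must learn. Section 4 gives the criterion, Section 5 states its guarantees, and Section 6 applies it. Section 7 concludes. The appendices contain the proofs.

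## 2 Related Work

**Disclosure from sums** is a classical subject. A real value is determined by a family of sum queries exactly when its unit vector lies in their row space (Chin and Özsoyoğlu 1982). This settles our question for the linear aggregates of FedGCN (Yao et al. 2023), which correspond to $p=0$.

**Recovery from moments** has been studied extensively for a single set of points. With unknown weights, the theorem of Alexander and Hirschowitz (1995) gives the threshold for finitely many solutions. Chiantini, Ottaviani and Vannieuwenhoven (2017) prove uniqueness below it, with listed exceptions. The dual interpolation problem prescribes values as well as derivatives, and so does its extension by Brambilla and Ottaviani (2011). Known weights, as here, lead to derivatives alone. Edidin and Katz (2025, Conjecture IV.5) conjecture the threshold for one equally weighted set and moments of degree at most three, a degree outside our range. We know of no earlier exact result for arbitrary overlapping sets.

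**Matroid partition** (Edmonds 1965) is the usual way to prove counting criteria of this kind, as in Tay's (1984) theorem on rigid bodies. Combined with Alexander–Hirschowitz, it gives finitely many solutions when $|S|\le\lfloor (D+1)/(d+1)\rfloor\operatorname{rank}(A_S)$ for all $S$. Even an exact theorem for one neighbourhood would only raise the coefficient to $\lfloor D/d\rfloor$, because a partition has a whole number of classes. We obtain the true coefficient $D/d$.

**Secant varieties** supply two ideas in our proof. The first is that a rank defect forces non-isolated singularities. It goes back to Terracini, was developed by Chiantini and Ciliberto (2002), and was combined with degeneration by Mella (2006). The second is the stationarity argument of Ådlandsvik (1987) and Blomenhofer and Casarotti (2023), which Lemma 2 adapts. We also use a variant of the fact that a general form is determined by the span of its derivatives (Carlson and Griffiths 1980), and a standard differentiation argument for ridge functions (see Diaconis and Shahshahani 1984). Our new step uses clusters of colliding critical points to turn an approximate count into an exact one for all matrices at once.

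## 3 Preliminaries

### 3.1 The FedGAT Update

Node $j$ has a feature vector $h_j\in\mathbb R^d$, and $\mathcal N_i$ is the neighbourhood of node $i$. Let $P$ be the polynomial, of degree exactly $p$, that replaces the attention score. Before applying the weight matrix and activation, FedGAT computes

$$
\operatorname{Att}_i(b_1,b_2)=\frac{\sum_{j\in\mathcal N_i}P(b_1^Th_i+b_2^Th_j)\,h_j}{\sum_{j\in\mathcal N_i}P(b_1^Th_i+b_2^Th_j)}.
$$

Its message includes the matrices $M_{2i}(s)=\sum_j h_j(s)\,\mathcal U_j$, where the $\mathcal U_j$ are rank-one idempotents that annihilate one another. A vector in the range of $\mathcal U_j$ is a joint eigenvector with eigenvalues $h_j(1),\dots,h_j(d)$. This message therefore reveals all neighbouring features, whatever the node degree.

We study the information that no other encoding can remove. Let $\nu(x)\in\mathbb R^D$ list the monomials in $x$ of degrees $1,\dots,p+1$.

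**Proposition 1 (Necessary information).** *Given $h_i\ne0$ and $|\mathcal N_i|\ge 1$, the function $\operatorname{Att}_i$ and the vector $\sum_{j\in\mathcal N_i}\nu(h_j)$ determine each other.*

### 3.2 Aggregates in the Federated Setting

Fix a client, and number the foreign nodes $1,\dots,n$. The matrix $A$ has one row for each node $i$ whose update the client can evaluate, with $A_{ij}=1$ if $j\in\mathcal N_i$ and $A_{ij}=0$ otherwise. We assume that the client knows $A$. Write $a_j$ for its columns. After subtracting the contributions of its own nodes, the client holds

$$
\mu_A(h)=\sum_{j=1}^n a_j\otimes\nu(h_j),\qquad h=(h_1,\dots,h_n).
$$

We call $h'$ *compatible* with $h$ if $\mu_A(h')=\mu_A(h)$. Node $j$ is *exposed* if $h'_j$ takes finitely many values over all compatible $h'$, and *hidden* otherwise. All our results allow arbitrary real entries in $A$.

## 4 The Exposure Criterion

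For $S\subseteq[n]$, let $\operatorname{rk}(S)$ be the rank of the columns indexed by $S$. These nodes contribute $d|S|$ unknowns to a space of aggregates of dimension $D\operatorname{rk}(S)$. Define the *surplus*

$$
\sigma(S)=D\operatorname{rk}(S)-d|S|.
$$

This function is submodular, so its minimisers are closed under union and intersection. Let $S_-$ be the smallest minimiser and $S_+$ the largest. They can be found from the graph alone.

**Step 1:** Compute $\sigma_*=\min_S\sigma(S)$.

**Step 2:** For each $j$, compute $\delta_j=\min_{S\not\ni j}\sigma(S)-\sigma_*$. Then $S_-=\{j:\delta_j>0\}$.

**Step 3:** Set $S_+=\{j:\min_{S\ni j}\sigma(S)=\sigma_*\}$.

Each minimisation takes polynomial time for rational $A$ (Grötschel, Lovász and Schrijver 1981).

## 5 Analysis of the Criterion

**Assumption 1.** *We have $d\ge2$ and $D\ge d^8$.*

The assumption involves neither the graph nor its size. It holds for $p\ge32$ and all $d\ge2$, for $p\ge16$ and $d\ge42$, and for $p\ge8$ and $d\ge9!$ (Appendix A). It is in force throughout. "Almost every" and "general" mean outside a proper algebraic subset.

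### 5.1 Hidden Nodes

**Theorem 1 (Rank of the aggregates).** *For every $A$ and almost every $h$, the Jacobian of $\mu_A$ at $h$ has rank*

$$
\min_{S\subseteq[n]}\bigl(D\operatorname{rk}(S)+d(n-|S|)\bigr)=dn+\sigma_*.
$$

**Theorem 2 (Hidden nodes).** *For every $A$ and almost every $h$, the hidden nodes are exactly those in $S_-$. As $h'$ ranges over the compatible configurations in a suitable neighbourhood of $h$, the vector $h'_j$ ranges over a manifold of dimension $\delta_j$.*

Some assumption on $p$ is necessary. For $p=1$, take one neighbourhood with three foreign nodes. Rotating the index space $\mathbb R^3$ about $(1,1,1)$ changes their features while preserving the first two moments. Yet every nonempty set has positive surplus when $d\ge4$.

### 5.2 Unique Recovery

**Theorem 3 (Uniqueness).** *For every $A$, almost every $h$ and every compatible $h'$, there is a permutation $\pi$ of $[n]\setminus S_+$ such that, for all $j\notin S_+$,*

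$$
h'_j=h_{\pi(j)},\qquad a_j-a_{\pi(j)}\in\operatorname{span}\{a_k:k\in S_+\}.
$$

In particular, suppose every nonempty set has positive surplus. Then all features are determined, apart from exchanges between nodes with identical columns.

### 5.3 Outline of the Proof

A functional annihilating the image of the Jacobian assigns to each node $j$ a polynomial with a critical point at $h_j$. After removing the nodes whose polynomial is always zero, it suffices to show that these critical points are isolated.

We compare two dimension counts. A non-isolated critical point of a nonconstant polynomial can move in at most $d-1$ dimensions. On the other hand, we construct a limiting configuration in which the space occupied by one class of nodes is traded for almost $d$ classes of linear conditions, each necessary for non-isolation. Repeated often enough, the difference between $d$ and $d-1$ outweighs all rounding losses.

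## 6 Applications

**Benchmark dimensions.** FedGAT's main experiments use $p=16$ and $d\in\{500,1433,3703\}$, so $D/d>10^{28}$. For general features on graphs of that size, every foreign node that enters an update is exposed. This case is far from the threshold and also follows from the earlier results on moments.

**Random cross-client edges.** The next result uses the exact coefficient $D/d$.

**Theorem 4 (Sharp threshold).** *Fix $d$ and $p$. Let $A$ be an $r\times n$ matrix of independent uniform bits, where $n=n(r)$. With probability tending to one as $r\to\infty$, the following hold for almost every $h$.*

1. *If $dn<Dr$, the only compatible configuration is $h$.*
2. *If $dn>Dr$, every foreign node is hidden.*

Near the threshold, each row has about $n/2$ foreign neighbours. Thus all features can be determined even as every neighbourhood becomes arbitrarily large.

## 7 Conclusion

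Under Assumption 1, one submodular function of the cross-client adjacency matrix decides which nodes the FedGAT update hides. Our results leave three questions open.

**Low degrees:** The criterion fails for $p=1$. We do not know whether it holds for all $p\ge2$.

**The boundary case:** Nodes in $S_+\setminus S_-$ have finitely many compatible feature vectors. We have not determined their number.

**Practical recovery:** Our theorems concern exact aggregates and general real features. They give no efficient or numerically stable recovery algorithm, and they do not cover discrete features. A hidden node may also still leak substantial information.

## Appendix A: Necessary Information and Parameter Ranges

**Proof of Proposition 1:** The moments determine the numerator and denominator of $\operatorname{Att}_i$.

Conversely, choose $b_1$ such that $t=b_1^Th_i$ satisfies $c_k:=P^{(k)}(t)/k!\ne0$ for $0\le k\le p$. As polynomials in $b=b_2$, the numerator and denominator are $\sum_kc_kE_k$ and $\sum_kc_kF_k$, where

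$$
E_k=\sum_{j\in\mathcal N_i}(b^Th_j)^kh_j,\qquad F_0=|\mathcal N_i|,\qquad F_k=b^TE_{k-1}.
$$

The denominator is nonzero at $b=0$. Compare terms of degree $k$ in $\sum_kc_kE_k=\operatorname{Att}_i\cdot\sum_kc_kF_k$. This determines $E_k$ from $\operatorname{Att}_i$ and $E_0,\dots,E_{k-1}$. The coefficients of $E_0,\dots,E_p$ give all moments of degrees $1,\dots,p+1$. ∎

**Ranges in Assumption 1:** The number $D$ increases with $p$. The bound $D\ge d^{p+1}/(p+1)!$ gives the ranges for $p=8$ and $p=16$, since $42^9>17!$.

For $p=32$ and $d=2,3,4$, the values of $D$ are $594$, $7139$ and $66044$, each at least $d^8$. For $d\ge4$, increasing $d$ by one multiplies $D+1$ by $1+33/(d+1)\ge1+20/d\ge(1+1/d)^8$.

## Appendix B: A Limiting Configuration

We now work over $\mathbb C$. The real points of a proper complex algebraic subset form a proper real algebraic subset, so statements about general complex $h$ apply to almost every real $h$.

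Let $V_k$ be the space of polynomials of degree at most $k$ in $d$ variables, modulo constants. Put $V=V_{p+1}$, so $\dim V=D$. Since $\dim V_4\le d^4<D$, we have $V_5\subseteq V$.

Let $T_x\subset V^*$ be the span of the $d$ functionals $f\mapsto\partial_if(x)$, and put $T=T_0$. An invertible affine map $g$ acts on $V^*$ by $(g\lambda)(f)=\lambda(f\circ g)$, so that $gT_x=T_{g(x)}$. We call $gX$ a *translate* of a subspace $X$.

**Lemma 1 (Cluster).** *There are a set $\Pi\subset\mathbb C^d$ with $1\le|\Pi|\le d^2$ and a cubic $\varphi$ with the following properties.*

1. *The elements of $V_3$ that are critical on $\Pi$ are the multiples of $\varphi$.*
2. *The leading form $\varphi_3$ has no critical point other than $0$.*
3. *The $d|\Pi|$ gradient conditions at $\Pi$ are independent on $V_5$.*

**Proof:** Take $\varphi$ general. It satisfies (2) and has $2^d$ nondegenerate critical points, because these conditions are open and hold for $\sum_i(x_i^3-3x_i)$.

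Moreover, only scalar matrices $\Theta$ make $\Theta\operatorname{Hess}\varphi(x)$ symmetric for all $x$. This condition is also open, and it holds for $\sum_ix_i^3+(\sum_ix_i)^2$. Indeed, the linear part of that Hessian forces $\Theta$ to be diagonal, and its constant part forces the diagonal entries to agree.

The critical points form a reduced complete intersection of $d$ quadrics, with no point at infinity. Hence the polynomials of degree at most two that vanish on them are the combinations of the $\partial_i\varphi$. Choose a maximal subset $\Pi$ of the critical points on which evaluation is independent in degree two. Then $|\Pi|=\binom{d+2}{2}-d\le d^2$, and a quadratic vanishing on $\Pi$ vanishes at all the critical points.

If $f\in V_3$ is critical on $\Pi$, it follows that $\nabla f=\Theta\nabla\varphi$ for a constant matrix $\Theta$. Symmetry of $\operatorname{Hess}f$ makes $\Theta$ scalar, which proves (1).

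For $y\in\Pi$, take a quadratic $Q_y$ equal to one at $y$ and zero on the rest of $\Pi$. The polynomials $(x_i-y_i)Q_y(x)^2$ prove (3). ∎

Put $s=d|\Pi|\le d^3$. For $\epsilon\ne0$, let $U_\epsilon\subset V$ consist of the polynomials critical on $\epsilon\Pi$. It has codimension $s$.

If $f\in U_1$ has degree $k$, then $\epsilon^kf(x/\epsilon)\in U_\epsilon$ tends to the leading form of $f$. Applying this to a basis adapted to the degree filtration shows that $U_\epsilon$ converges to the graded space $U_0$ spanned by these leading forms. By Lemma 1(1), every $f\in U_0$ has the form

$$
f=c(f)\,\varphi_3+\text{terms of degree at least }4,\tag{1}
$$

where $c$ is a nonzero linear functional on $U_0$. By Lemma 1(2), the origin is an isolated critical point of $f$ whenever $c(f)\ne0$.

By Lemma 1(3), every form in $V$ of degree at least six can be corrected by an element of $V_5$ so as to lie in $U_1$. All these forms therefore belong to $\ker c\subset U_0$. Let $R\subset V^*$ be the annihilator of $\ker c$. Then $\dim R=s+1$, and no nonzero element of $R$ vanishes on $V_5$.

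**Lemma 2 (Approximate filling).** *Let $\Sigma_{l,b}$ be the sum of $l$ general translates of $R$ and $b$ general translates of $T$.*

1. *If $T\cap\Sigma_{l,b}\ne0$, then $\operatorname{codim}\Sigma_{l,b}\le(d-1)(s+d+1)$.*
2. *If $R\cap\Sigma_{l,b}\ne0$, then $\operatorname{codim}\Sigma_{l,b}\le s(s+d+1)+d^4$.*

**Proof:** Let $X=T$ or $X=R$, respectively. The numbers $\dim(X\cap\Sigma_{l+t,b+t})$ are nondecreasing in $t$ and lie between $1$ and $\dim X$. So they agree at $t$ and $t+1$ for some $t\le\dim X-1$.

For this $t$, deleting any one translate of $R$ and any one translate of $T$ from $\Sigma_{l+t+1,b+t+1}$ leaves its intersection with $X$ unchanged. As a rational function of the affine maps, the intersection is thus independent of each map. It is therefore a fixed subspace $X_0\ne0$, contained in a general $\Sigma_{l+t,b+t}$.

Composing all the maps with a fixed affine map preserves generality. So a general $\Sigma_{l+t,b+t}$ contains the span of all translates of $X_0$, which is already the span of finitely many of them.

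The annihilator of this span is an affine-invariant subspace of $V$. Every such subspace is some $V_k$: invariance under $GL_d$ makes it a sum of full homogeneous components, and invariance under shifts makes it closed under differentiation. Since $X_0$ vanishes on $V_k$, we have $k=0$ if $X=T$, and $k\le4$ if $X=R$. Finally,

$$
\operatorname{codim}\Sigma_{l,b}\le t(s+1+d)+\dim V_k.\qquad∎
$$

**Lemma 3 (Limiting configuration).** *Let $N=\lceil D/d\rceil$. There are integers $1\le L\le m<N$ satisfying*

$$
L>(d-1)(N-m),\tag{2}
$$

*and points $x_1(\epsilon),\dots,x_m(\epsilon)$, continuous in $\epsilon$, with the following properties.*

1. *For small $\epsilon\ne0$, the spaces $T_{x_k(\epsilon)}$ are independent. Their common annihilator converges to a subspace $K_0\subset V$ as $\epsilon\to0$.*
2. *There are independent functionals $c_1,\dots,c_L$ on $K_0$ such that $x_l(0)$ is an isolated critical point of $f\in K_0$ whenever $c_l(f)\ne0$.*

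**Proof:** Take $L=d^5-d^4$. We claim that $L$ general translates $g_1R,\dots,g_LR$ are independent. Otherwise $R\cap\Sigma_{l,0}\ne0$ for some $l<L$, and Lemma 2(2) gives

$$
\begin{aligned}
D&\le(L-1)(d^3+1)+d^3(d^3+d+1)+d^4\\
&=d^8-d^7+d^6+d^5+d^4-1<d^8.
\end{aligned}
$$

This contradicts Assumption 1.

Now add general spaces $T_{y_1},\dots,T_{y_b}$ for as long as the sum remains direct. By Lemma 2(1), the final codimension $w$ is at most $(d-1)(d^3+d+1)$. Put $m=L|\Pi|+b$. Then

$$
D=L(s+1)+bd+w=md+L+w,
$$

so $0<N-m\le(L+w+d-1)/d$. Inequality (2) follows from

$$
(d-1)(w+d-1)\le(d-1)^2(d^3+d+2)<(d-1)d^4=L.
$$

Take the points of the clusters $g_l(\epsilon\Pi)$ together with $y_1,\dots,y_b$. Number them so that $x_l(\epsilon)$ belongs to the $l$-th cluster for $l\le L$. Thus $x_l(0)=g_l(0)$.

The gradient functionals of the $l$-th cluster span $g_lU_\epsilon^\perp$, which converges to $g_lU_0^\perp\subset g_lR$. These limits and the $T_{y_i}$ are independent. This proves the first property, with

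$$
K_0=\{f:f\circ g_l\in U_0\text{ for all }l,\ \nabla f(y_i)=0\text{ for all }i\}.
$$

Set $c_l(f)=c(f\circ g_l)$. The space $K_0$ has dimension $L+w$, and the common kernel of the $c_l$ has dimension $w$. Hence the $c_l$ are independent. The second property now follows from equation (1). ∎

## Appendix C: Proofs of the Rank Formula and the Criterion

Identify the column span of $A$ with $\mathbb C^r$, where $r=\operatorname{rank}A$. Let $\mathcal V=\operatorname{Hom}(\mathbb C^r,V)$, and write $f_j=f(a_j)$ for $f\in\mathcal V$.

The space $\mathcal V$ is dual to the space of aggregates. Using representatives with zero constant term, $\langle f,\mu_A(h)\rangle=\sum_jf_j(h_j)$. The annihilator of the image of the Jacobian is therefore

$$
K(h)=\{f\in\mathcal V:\nabla f_j(h_j)=0\text{ for all }j\}.
$$

Over the open set where $\dim K(h)$ is smallest, the pairs $(f,h)$ with $f\in K(h)$ form a vector bundle $\mathcal I$. It is irreducible, and

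$$
\dim\mathcal I=nd+\dim K(h)\ge rD.\tag{3}
$$

Call node $j$ *null* if $f_j=0$ throughout $\mathcal I$. Call it *loose* if $h_j$ is a non-isolated critical point of $f_j$ at a general point of $\mathcal I$.

By upper semicontinuity of local fibre dimension, the set

$$
\{(u,x)\in V\times\mathbb C^d:x\text{ is a non-isolated critical point of }u\}\tag{4}
$$

is Zariski closed. In particular, the defining property of a loose node holds throughout $\mathcal I$.

**Lemma 4 (Isolation).** *Suppose that $n\ge1$, that no node is null, and that $[n]$ can be partitioned into $N$ possibly empty classes, each with independent columns. Then $\mathcal I\to\mathcal V$ is dominant, and $\dim K(h)=rD-nd>0$ for general $h$.*

**Proof:** Let $\beta_k$ be the number of loose nodes in class $k$. Order the classes so that $\beta_1\ge\dots\ge\beta_N$. Take $L$ and $m$ from Lemma 3, let $G$ be the union of the first $m$ classes, and put $\beta=\beta_1+\dots+\beta_L$.

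For a configuration $h_G=(h_j)_{j\in G}$, let $K_G(h_G)\subset\mathcal V$ be the subspace defined by $\nabla f_j(h_j)=0$ for $j\in G$. Let $\mathcal B(h_G)\subseteq K_G(h_G)$ consist of those $f$ for which, in addition, $h_j$ is non-isolated for every loose node $j$ in the first $L$ classes. By (4), the sets $\mathcal B(h_G)$ form a closed family of cones.

**Step 1: For general $h_G$,**

$$
\dim\mathcal B(h_G)\le rD-d|G|-\beta.\tag{5}
$$

Let $h_G(\epsilon)$ place every node of class $k$ at $x_k(\epsilon)$. The spaces $T_{x_k(\epsilon)}$ are independent, as are the columns within each class. So $K_G(h_G(\epsilon))$ has codimension $d|G|$ for small $\epsilon\ne0$.

Along a sequence $\epsilon\to0$, these kernels converge in the Grassmannian to a subspace $K_*$. By Lemma 3(1), $K_*$ contains $\operatorname{Hom}(\mathbb C^r,K_0)$.

On $\operatorname{Hom}(\mathbb C^r,K_0)$, consider the $\beta$ functionals $f\mapsto c_l(f_j)$, where $l\le L$ and $j$ is a loose node of class $l$. They are the tensors $a_j\otimes c_l$, so they are independent. Choose a $\beta$-dimensional subspace $Z_1\subseteq\operatorname{Hom}(\mathbb C^r,K_0)$ on which their only common zero is $0$. Choose a complement $Z_2$ of $K_*$ in $\mathcal V$. Then $Z=Z_1\oplus Z_2$ has dimension $\beta+d|G|$.

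We claim that $Z\cap\mathcal B(h_G(\epsilon))=0$ for some $\epsilon$ in the sequence. Otherwise, unit vectors in these intersections have a limit point $f\ne0$ in $Z\cap K_*=Z_1$. By closedness of (4), $x_l(0)$ is a non-isolated critical point of $f_j$ for every loose $j$ in class $l\le L$. Lemma 3(2) gives $c_l(f_j)=0$ for all these pairs. Hence $f=0$, a contradiction.

The condition $Z\cap\mathcal B(h_G)=0$ is Zariski open in $h_G$, since $\mathbb P(Z)$ is projective. It therefore holds for general $h_G$. A closed cone that meets $Z$ only at zero has codimension at least $\dim Z$, which proves (5).

**Step 2: No node is loose.** Consider the map $(f,h)\mapsto(f,h_G)$ on the dense open part of $\mathcal I$ where (5) holds. Its image has dimension at most $rD-\beta$.

Its fibre through a general point lies in the product of the critical sets of the $f_j$, for $j\notin G$. No $f_j$ is constant, because no node is null. So the local dimension of the $j$-th critical set is at most $d-1$, and it is zero unless $j$ is loose. Combining this with (3), we obtain

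$$
L\beta_L\le\beta\le(d-1)\sum_{k>m}\beta_k\le(d-1)(N-m)\beta_L.
$$

By (2), $\beta_L=0$. The same chain then gives $\beta=0$, so every $\beta_k$ is zero.

**Step 3: Conclusion.** A general point of $\mathcal I$ is now isolated in its fibre over $\mathcal V$. Together with (3), this shows that $\dim\mathcal I=rD$ and that the projection is dominant. Thus $\dim K(h)=rD-nd$. This number is positive because no node is null. ∎

We use the following form of the matroid partition theorem (Edmonds 1965). A finite family of vectors can be partitioned into $N$ independent sets if and only if $|S|\le N\operatorname{rk}(S)$ for every subfamily $S$.

**Lemma 5 (Positive surplus).** *If $n\ge1$ and no node is null, then $\sigma(S)>0$ for every nonempty $S$, and the conclusions of Lemma 4 hold.*

**Proof:** No column is zero, since its node would be null. Suppose $S$ is a minimal nonempty set with $\sigma(S)\le0$.

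Its proper subsets $S'$ satisfy $|S'|\le N\operatorname{rk}(S')$. Minimality also gives $d(|S|-1)<D\operatorname{rk}(S)$, which is immediate if $|S|=1$. Hence $|S|\le N\operatorname{rk}(S)$, and $S$ splits into $N$ independent classes.

The submatrix $A_S$ has no null node, since restricting $f\in K(h)$ to its column span gives an element of its kernel. Lemma 4 applied to $A_S$ yields $\sigma(S)>0$, a contradiction.

All nonempty sets therefore have positive surplus. The partition theorem and Lemma 4 now apply to $A$. ∎

**Proof of Theorem 1:** For any $S$, the Jacobian columns belonging to $S$ span at most $D\operatorname{rk}(S)$ dimensions. The others span at most $d(n-|S|)$. This gives the upper bound.

Let $F$ be the set of null nodes. Let $\bar A$ have as columns the images $\bar a_j$ of the $a_j$, for $j\notin F$, modulo the span of the columns in $F$. For general $h$,

$$
K(h)=\{f:f_j=0\text{ for }j\in F,\ \nabla f_j(h_j)=0\text{ for }j\notin F\}.
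$$

This is the kernel associated with $\bar A$, so $\bar A$ has no null node. Lemma 5 gives

$$
\dim K(h)=D(r-\operatorname{rk}(F))-d(n-|F|),
$$

which also holds trivially if $F=[n]$. The Jacobian thus has rank $D\operatorname{rk}(F)+d(n-|F|)$, attaining the upper bound. ∎

This proof shows that $F$ minimises $\sigma$. Positive surplus in $\bar A$ means that $\sigma(S)>\sigma(F)$ for every strict superset $S$ of $F$. Hence $F=S_+$.

**Proof of Theorem 2:** By Theorem 1, the kernel of the Jacobian has dimension $-\sigma_*$. Its subspace on which the $j$-th block vanishes is the kernel of the Jacobian with node $j$ deleted. That subspace has dimension $-\min_{S\not\ni j}\sigma(S)$. So the projection of the kernel to the $j$-th block has dimension $\delta_j$.

These ranks are constant near almost every real $h$. The constant rank theorem shows that the compatible configurations form a manifold there, and that a suitable neighbourhood projects onto a manifold of dimension $\delta_j$. In particular, $j$ is hidden if $\delta_j>0$.

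If $\delta_j=0$, the differential of each coordinate of $h_j$ lies in the span of the differentials of the aggregates. By the Jacobian criterion, each coordinate is algebraic over the field generated by the aggregates. Its algebraic equation remains nontrivial at a general value of $\mu_A(h)$. Only finitely many values of $h'_j$ are then possible. ∎

## Appendix D: Proof of Uniqueness

Let $V^\circ\subset V$ be the open set of polynomials with $p^d$ nondegenerate critical points. Following these points around loops in $V^\circ$ defines the monodromy group.

This group is doubly transitive. Indeed, the gradient conditions at two distinct points are independent on cubics. The triples $(u,x,x')$ with $x\ne x'$ and $\nabla u(x)=\nabla u(x')=0$ therefore form a vector bundle over an irreducible base. Its part over $V^\circ$ is irreducible, and hence connected.

**Lemma 6 (Combinations of critical points).** *Let $z_k(u)$ be the local branches of the critical points near some element of $V^\circ$. If $\sum_k\omega_k=0$ and $\sum_k\omega_kz_k(u)$ is a polynomial function of $u$, then $\omega=0$.*

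**Proof:** A polynomial function is unchanged by monodromy. Averaging over the transitive monodromy group shows that $\sum_k\omega_kz_k(u)$ is identically zero.

The vectors $\omega$ of sum zero with this property form an invariant subspace. It is proper, because two distinct critical points have nonzero difference. Over $\mathbb C$, the sum-zero representation of a doubly transitive group is irreducible. The subspace is therefore zero. ∎

**Proof of Theorem 3:** The aggregates of $A$ determine those of $\bar A$, and $F=S_+$. We may thus replace $A$ by $\bar A$ and assume that no node is null. We must show that $h'$ differs from $h$ only by permuting nodes with equal columns.

Take $(f,h)$ general in $\mathcal I$. Then $h$ is general, and by Lemma 5 so is $f\in\mathcal V$. In particular, the $h_j$ are distinct and every $f_j$ lies in $V^\circ$.

Let $Y$ be the closure of the image of $\mu_A$. By generic smoothness, the Jacobian at $h$ maps onto the tangent space of $Y$ at $\mu_A(h)$. For any compatible $h'$, the Jacobian at $h'$ maps into this same space. Hence $f\in K(h')$, so $h'_j$ is a critical point of $f_j$. Equality of the first moments gives

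$$
\sum_ja_j\otimes(h_j-h'_j)=0.\tag{6}
$$

Pairs of choices of critical points form a finite unramified cover of an open subset of $\mathcal V$. On each irreducible component, (6) either holds identically or holds only above a proper closed subset. A general $f$ avoids these subsets. So (6) persists when $f$ varies locally and the critical points follow it.

Group the columns by proportionality. Write $a_j=\lambda_jv_t$ for $j\in J_t$, where $\lambda_j\ne0$ and $v_1,\dots,v_k$ are pairwise nonproportional. For $u$ near $f(v_t)$, let $h_j(u)$ and $h'_j(u)$ be the corresponding critical points, and put

$$
H_t(u)=\sum_{j\in J_t}\lambda_j\bigl(h_j(u)-h'_j(u)\bigr).
$$

Then $\sum_tv_t\otimes H_t(\tilde f(v_t))=0$ for all $\tilde f$ near $f$.

Fix $t$. For each $t'\ne t$, differentiate this identity once in a direction $\dot f$ with $\dot f(v_{t'})=0$. We may prescribe $\dot f(v_t)$ arbitrarily each time. All terms except the $t$-th disappear, so every derivative of $H_t$ of order $k-1$ vanishes. Thus $H_t$ is polynomial.

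The coefficients of the critical points in $H_t$ sum to zero. Lemma 6 therefore gives an equality of weighted point masses:

$$
\sum_{j\in J_t}\lambda_j[h_j]=\sum_{j\in J_t}\lambda_j[h'_j].
$$

The left side has $|J_t|$ distinct atoms. So the $h'_j$ are a permutation of the $h_j$, and this permutation preserves the coefficients $\lambda_j$. It consequently preserves the columns. ∎

## Appendix E: Proof of the Sharp Threshold

**Proof of Theorem 4:** Put $\theta=D/d>2$. First suppose that $|n-\theta r|\le1$. We use the fact that a $k$-dimensional subspace contains at most $2^k$ binary vectors, since some projection onto $k$ coordinates is injective on it.

With probability tending to one, the columns are distinct and nonzero. For a sufficiently large constant $C=C(\theta)$, the probability that some $k\le r-C$ columns span $k$ further columns is at most

$$
\sum_{k=1}^{r-C}\binom nk^2\,2^{-k(r-k)}
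\le\sum_{k=1}^{r-C}\left((en/k)^2\,2^{k-r}\right)^k=o(1).
$$

Here the expression in parentheses tends uniformly to zero for $k\le r/2$, and is at most $1/2$ for the remaining $k$. Outside this event, every nonempty $S$ of rank at most $r-C$ satisfies $|S|<2\operatorname{rk}(S)$, so it has positive surplus.

Any other nonempty $S$ with $\sigma(S)\le0$ has $|S|\ge\theta(r-C)\ge n-\theta C-1$. There are polynomially many sets this large. By revealing the rows one at a time, each has rank below $r$ with probability at most $r2^{r-|S|}$, which is exponentially small.

Thus, with probability tending to one, $A$ has rank $r$, and so does every nonempty set with $\sigma(S)\le0$. Such a set has surplus $Dr-d|S|$. If $dn<Dr$, no such set exists, and $S_+=\emptyset$. If $dn>Dr$, the unique minimiser is $[n]$.

For smaller $n$, regard $A$ as a submatrix of one with $\lceil\theta r\rceil-1$ columns. Positive surplus and distinctness of the columns are inherited.

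For larger $n$, let $S_0$ index the first $\lfloor\theta r\rfloor+1$ columns. With probability tending to one, it has rank $r$ and is the unique minimiser among its subsets. By submodularity,

$$
\sigma(S\cup S_0)\le\sigma(S)+\sigma(S_0)-\sigma(S\cap S_0)<\sigma(S)
$$

unless $S\supseteq S_0$. Every minimiser therefore has rank $r$, and hence equals $[n]$.

Theorems 3 and 2 now give the two conclusions. ∎
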